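# On Lloyd's algorithm: a recovery guarantee from cost descent alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Monteleoni (2016) proved that Lloyd's algorithm, started from an approximate k-means solution, misclassifies at most a $\frac{81}{8f^2}$ fraction of a dataset whose clusters are separated with parameter $f$. Their proof follows the centroids through each update and establishes a contraction.

We give a short proof that needs no contraction and never estimates an updated mean. The k-means cost of the iterates cannot increase, and on separated data a bound on this cost already controls the clustering error. The argument admits worse seeds and lowers the error bound to $\frac{32}{49f^2}$. Its two lemmas also lead to short proofs of the seeding and contraction theorems of the same paper, and to the asymptotically optimal constant $\frac12$.

## 1 Introduction

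Lloyd's algorithm [8] alternates between assigning points to their nearest centroids and moving each centroid to the mean of its points. It is easy to see that this does not increase the k-means cost. It is less clear when the result resembles a hidden "ground-truth" clustering. The usual analysis [6, 10, 13] couples two estimates: accurate centroids produce few wrong labels, and few wrong labels produce accurate centroids. One must then check that the two estimates can be iterated.

Under the separation assumption of Tang and Monteleoni [13], the second estimate can be dropped. Every set of centroids with small cost is accurate, however it was obtained, and Lloyd's algorithm keeps the cost small. Section 3 turns this observation into a complete proof of their main theorem. The later sections are not needed for that proof.

## 2 Preliminaries

We work in the setting of [13]. The dataset $X$ consists of $n$ points of $\mathbb R^d$, with repetitions allowed. The ground-truth $T_*=\{T_1,\dots,T_k\}$ partitions $X$ into $k\ge2$ nonempty clusters with sizes $n_r$ and distinct means $\mu_r$. It need not be an optimal k-means solution.

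**K-means cost.** For a list $C$ of $k$ centroids, put $D_C(x):=\min_{c\in C}\|x-c\|$ and $\phi(C):=\sum_{x\in X}D_C(x)^2$. For the ground-truth, put
$$\phi_*^r:=\sum_{x\in T_r}\|x-\mu_r\|^2,\qquad \phi_*:=\sum_r\phi_*^r,\qquad \sigma_r:=\sqrt{\phi_*/n_r}.$$
We call $C$ *$g$-approximate* if $\phi(C)\le g\min_{C'}\phi(C')$. Taking $C'=(\mu_1,\dots,\mu_k)$ shows that then $\phi(C)\le g\phi_*$.

**Algorithm 1** (Lloyd's algorithm). Choose seeds $C_0$. For $t=1,2,\dots$:

1. Form the partition $S^t$ by assigning each point to a nearest centroid of $C_{t-1}$, breaking ties arbitrarily.
2. Form $C_t$ by moving each centroid to the mean of its points. A centroid with no points stays in place.

**Clusterability assumption and goal.** A partition $\{S_1,\dots,S_k\}$ *misclassifies* the points of $\bigcup_r(T_r\setminus S_r)$, where its parts are numbered to make this set smallest.

**Definition 1** ([13]). *The pair $(X,T_*)$ satisfies $d^*_{rs}(f)$-center separability, or is $f$-separable for short, if $\|\mu_r-\mu_s\|\ge f(\sigma_r+\sigma_s)$ for all $r\ne s$.*

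Our goal is the following statement.

**Theorem A** (Theorem 2 of [13]). *Let $(X,T_*)$ be $f$-separable with $f>32$, and let $C_0$ be $g$-approximate with $g<\frac{f^2}{128}-1$. At convergence, Algorithm 1 misclassifies at most a $\frac{81}{8f^2}$ fraction of $X$.*

We assume $\phi_*>0$ throughout. Otherwise every point equals its cluster mean, the $g$-approximate seeds are exactly these means, and no error occurs.

### 2.1 Related work

Kumar and Kannan [6] used the two-estimate scheme under a separation condition measured in the spectral norm. Tang and Monteleoni [13] adapted it to Definition 1, and Lu and Zhou [10] developed a version for sub-Gaussian mixtures. Levrard [7] also bounds the classification error of Lloyd's algorithm from approximate seeds.

The closest earlier argument is Theorem 3.1 of Awasthi and Sheffet [2]. They match each true mean to a nearby seed, using a fact they attribute to Kannan and Vempala [5], and count errors with the triangle and Markov inequalities. Their theorem concerns the partition of spectrally projected data induced by the seeds, before any Lloyd update. Our Lemmas 1 and 2 are streamlined forms of this argument, which also underlies Lemmas 1–3 of [13]. We claim no novelty for the idea behind them.

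The principle that low cost forces nearly correct labels appears in Meilă [11], Ostrovsky et al. [12], and Zhang and Amini [14]. Balcan, Blum and Gupta [3] adopt it as an assumption. Cost descent is classical, and it is how the guarantee for k-means++ [1] passes from the seeds to the output. In a similar spirit, Löffler, Zhang and Zhou [9, Section 2.5] add one Lloyd step to an approximate solution to obtain nearest-centroid labels for their analysis of Gaussian mixtures.

### 2.2 Our contributions

Our main observation is that cost descent can replace the whole iterative analysis behind Theorem A. We have not found a proof of that theorem along these lines in the literature. It removes the following parts of the proof in [13]:

- the main lemma on the mean of a corrupted cluster (Lemma 5 there), with its supporting bounds on means of subsets and on distance ratios;
- the separate accounting of points entering and leaving each cluster;
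- the contraction theorem (Theorem 1 there), and the induction that keeps the centroids within its range.

What replaces them is the one-line inequality (1) below. The result is also stronger: it holds at every iteration, allows any $g<(f-1)^2$ when $f>2$, and improves the constant of Theorem A by a factor of more than 15.

Sections 4 and 5 recover Theorems 3 and 1 of [13], respectively, with stronger conclusions. No proof below relies on a cited result.

## 3 Analysis of global convergence

Fix an $f$-separable pair $(X,T_*)$. Call a list $C$ of $k$ centroids *$a$-close* if $D_C(\mu_r)\le a\sigma_r$ for every $r$.

**Lloyd's update keeps the cost low.** If a set $Y$ has mean $\bar y$, expanding the square gives $\sum_{y\in Y}\|y-c\|^2=\sum_{y\in Y}\|y-\bar y\|^2+|Y|\,\|\bar y-c\|^2$. So moving centroids to means cannot increase the sum of squared distances, and neither can reassigning points to nearest centroids. For $g$-approximate seeds,
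$$\phi(C_t)\le\phi(C_{t-1})\le\dots\le\phi(C_0)\le g\phi_*. \tag{1}$$

**Low cost locates the centroids.**

**Lemma 1.** *If $\phi(C)\le g\phi_*$, then $C$ is $(1+\sqrt g)$-close.*

*Proof.* Every $x\in T_r$ satisfies $D_C(\mu_r)\le\|x-\mu_r\|+D_C(x)$. Taking $\ell_2$ norms over $x\in T_r$ gives $\sqrt{n_r}\,D_C(\mu_r)\le\sqrt{\phi_*}+\sqrt{g\phi_*}$. □

**Close centroids make few errors.** A wrongly assigned point lies far from its own mean, and $\phi_*$ can pay for only a few such points.

**Lemma 2.** *Let $C$ be $a$-close with $a<f$. Its centroids can be numbered $\nu_1,\dots,\nu_k$ so that $\|\nu_r-\mu_r\|\le a\sigma_r$ for all $r$. With this numbering, any nearest-centroid partition $\{S_r\}$ has the following properties.*

1. *If $x\in T_r\cap S_s$ with $r\neq s$, then $\|x-\mu_r\|\ge\frac{f-a}{2}(\sigma_r+\sigma_s)$.*
2. *There are at most $\frac{n}{2(f-a)^2}$ such points in total.*

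*Proof.* The $k$ closed balls $B(\mu_r,a\sigma_r)$ are disjoint, and each contains one of the $k$ centroids. This gives the numbering. For $x\in T_r\cap S_s$ we have $\|x-\nu_s\|\le\|x-\nu_r\|$, so
$$\|x-\mu_s\|\le\|x-\nu_r\|+a\sigma_s\le\|x-\mu_r\|+a(\sigma_r+\sigma_s). \tag{2}$$
By separability the left side is at least $f(\sigma_r+\sigma_s)-\|x-\mu_r\|$, which proves part 1.

By the AM–GM inequality, $(\sigma_r+\sigma_s)^2\ge4\phi_*/\sqrt{n_rn_s}\ge8\phi_*/n$. Each point in part 1 therefore contributes at least $2(f-a)^2\phi_*/n$ to the sum defining $\phi_*$. This proves part 2. □

The main theorem follows at once.

**Theorem 1.** *Let $(X,T_*)$ be $f$-separable, and let $C_0$ be $g$-approximate with $1+\sqrt g<f$. Every partition $S^t$ formed by Algorithm 1 misclassifies at most a fraction*
$$\frac{1}{2(f-1-\sqrt g)^2}$$
*of $X$. If $f>32$ and $g<\frac{f^2}{128}-1$, this fraction is less than $\frac{32}{49f^2}$. In particular, Theorem A holds.*

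*Proof.* By (1) and Lemma 1, $C_{t-1}$ is $(1+\sqrt g)$-close, so Lemma 2 gives the bound. Under the hypotheses of Theorem A,
$$1+\sqrt g<\frac f{32}+\frac f{11}<\frac f8,$$
and the bound is less than $\frac1{2(7f/8)^2}=\frac{32}{49f^2}<\frac{81}{8f^2}$. □

**Remark.** If error is measured by $\sum_r|S_r\triangle T_r|$, each misclassified point counts twice. The resulting constant $\frac{64}{49}$ is still below $\frac{81}{8}$. The proof uses nothing about the updates except (1), so it covers every stopping rule and every other way of moving centroids that does not increase $\phi$.

## 4 The heuristic seeding

Tang and Monteleoni also analyze the following seeding, a relative of the buckshot method [4].

**Algorithm 2** ([13]). Draw $m$ independent uniform samples from $X$. Starting from singletons, repeatedly merge the two components joined by the shortest edge (Single-Linkage) until $k$ remain. Let $C_0$ consist of their means.

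The guarantee involves three parameters:
$$p_{\min}:=\min_r\frac{n_r}{n},\qquad \alpha:=\frac{\min_rn_r}{\max_rn_r},\qquad w_{\min}:=\min_r\frac{\phi_*^r/n_r}{\max_{x\in T_r}\|x-\mu_r\|^2},$$
where $0/0$ is read as $1$. Theorem 3 of [13] has the hypotheses and success probability below, and concludes that the error is at most $\frac{81}{8f^2}$. In fact the error is zero.

**Theorem 2.** *Let $(X,T_*)$ be $f$-separable with $f>\max\{\frac1\alpha,32\}$, and seed Algorithm 1 with Algorithm 2. With probability at least*
$$q:=1-m\exp\!\big(-2(\tfrac f4-1)^2w_{\min}^2\big)-k\exp(-mp_{\min}),$$
*we have $S^t=T_*$ for all $t\ge1$.*

**Proof idea.** The statement has content only when $q>0$. That inequality forces every data point to be near its own mean, so no concentration bound is needed.

*Proof.* Assume $q>0$. Then $m\ge2$, because $ke^{-p_{\min}}\ge2e^{-1/2}>1$. The first exponential in $q$ is therefore below $\frac12$, which gives
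$$\tfrac18f^2w_{\min}^2>2(\tfrac f4-1)^2w_{\min}^2>\ln2>\tfrac12 .$$
Thus $1/w_{\min}<f/2$. By the definition of $w_{\min}$,
$$T_r\subset B(\mu_r,a\sigma_r)\ \text{ for all } r,\qquad\text{where } a:=\sqrt{f/2}<f/8. \tag{3}$$

Let $\sigma:=\min_r\sigma_r$, so that $\max_r\sigma_r=\sigma/\sqrt\alpha<\sqrt f\,\sigma$. By (3), distances within a cluster are below $2a\sqrt f\,\sigma=\sqrt2f\sigma$. Distances between clusters are at least $2(f-a)\sigma>\frac74f\sigma$, which is larger.

By a union bound, the sample meets every cluster with probability at least $1-ke^{-mp_{\min}}\ge q$. Suppose it does. While there are more than $k$ components, each inside a cluster, two of them lie in the same cluster, so the next merge stays inside a cluster. Single-Linkage thus ends with one component in each $T_r$. Since the balls in (3) are convex, $C_0$ is $a$-close.

As $\frac{f-a}2>a$, part 1 of Lemma 2 and (3) show that $a$-close centroids misclassify no point. Hence $S^1=T_*$ and $C_1=(\mu_1,\dots,\mu_k)$. These centroids are again $a$-close, so nothing changes afterwards. □

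## 5 Local convergence and stopping

Although Theorem 1 needs no contraction, Lemma 2 yields one. Theorem 1 of [13] assumes $f>32$ and $\|\nu_r-\mu_r\|<\beta\sigma_r$ for all $r$, where $\beta<\max\{\gamma\frac f8,\frac{128}{9f}\}$ and $\gamma<1$. It concludes that after one update the same holds with $\gamma/2$ in place of $\gamma$. Since its hypotheses give $\beta<f/8$, and $\frac3f<\frac{128}{9f}$, it follows from the next theorem.

**Theorem 3.** *Let $(X,T_*)$ be $f$-separable with $f>32$. If $\|\nu_r-\mu_r\|\le\frac f8\sigma_r$ for all $r$, then one Lloyd update produces centroids with $\|\nu_r'-\mu_r\|<\frac3f\sigma_r$ for all $r$.*

*Proof.* Let $e(x)$ be the distance from $x$ to its ground-truth mean, so that $\sum_xe(x)^2=\phi_*$. Put $b:=7f/16>14$. Fix $s$ and let $E:=S_s\triangle T_s$.

Each $x\in E$ lies in $T_r\cap S_s$ or in $T_s\cap S_r$ for some $r\ne s$. In both cases Lemma 2 gives $e(x)\ge b(\sigma_r+\sigma_s)\ge b\sigma_s$. Hence
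$$|E|\le\frac{\phi_*}{b^2\sigma_s^2}<\frac{n_s}{196},\qquad \sum_{x\in E}e(x)\le\sum_{x\in E}\frac{e(x)^2}{b\sigma_s}\le\frac{n_s\sigma_s}{b}.$$
In the first case, (2) gives $\|x-\mu_s\|\le(1+\frac f{8b})e(x)=\frac97e(x)$. In the second, $\|x-\mu_s\|=e(x)$. Because $\sum_{x\in T_s}(x-\mu_s)=0$, we conclude that
$$\|\nu'_s-\mu_s\|\le\frac1{|S_s|}\sum_{x\in E}\|x-\mu_s\|\le\frac{196}{195}\cdot\frac97\cdot\frac{16}{7f}\,\sigma_s=\frac{192}{65f}\,\sigma_s<\frac3f\,\sigma_s.\qquad\square$$

**Corollary 1.** *Under the hypotheses of Theorem A, every $S^t$ with $t\ge2$ misclassifies at most a fraction $\frac1{2(f-3/f)^2}<\frac{0.503}{f^2}$ of $X$.*

*Proof.* The proof of Theorem 1 shows that $C_{t-2}$ is $\frac f8$-close. By Theorem 3, $C_{t-1}$ is $\frac3f$-close. Now apply Lemma 2. □

Stopping after the second assignment thus achieves the leading constant $\frac12$. Neither better seeds nor more iterations can improve this constant in the worst case.

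**Proposition 1.** *There are $f$-separable pairs with arbitrarily large $f$ on which Algorithm 1, started from optimal k-means centroids, misclassifies at least a $\frac1{2f^2}$ fraction at every iteration.*

*Proof.* On the real line, let $T_1$ consist of the point $0$ and $N$ copies of $-1$, and let $T_2$ consist of $N$ copies of $1$. Then $n=2N+1$, and
$$|\mu_1-\mu_2|=\frac n{N+1},\qquad\phi_*=\frac N{N+1},\qquad\sigma_1+\sigma_2=\frac{\sqrt N+\sqrt{N+1}}{N+1}\le\frac{\sqrt{2n}}{N+1}.$$
So the pair is $f$-separable with $f=\sqrt{n/2}$.

Some optimal 2-means partition cuts the line at a threshold. The only two nontrivial cuts give $T_*$ and its mirror image, which have equal cost. The mirror centroids $(-1,\frac N{N+1})$ are therefore optimal. They are fixed by Lloyd's update and misclassify the point $0$, which is a fraction $\frac1n=\frac1{2f^2}$ of $X$. □

## 6 Future work

Our proof works because Definition 1 measures separation by the same cost that Lloyd's algorithm decreases. In the spectral-norm setting of [2, 6], that cost can be $d$ times the squared spectral norm of the matrix of residuals, and Lemma 1 may then be too weak to locate the centroids. It would be interesting to find a monotone quantity that plays the role of (1) in that setting.

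## References

[1] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. In *SODA*, 2007.

[2] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. In *APPROX-RANDOM*, 2012. arXiv:1206.3204.

[3] M.-F. Balcan, A. Blum, and A. Gupta. Approximate clustering without the approximation. In *SODA*, 2009.

[4] D. R. Cutting, J. O. Pedersen, D. R. Karger, and J. W. Tukey. Scatter/Gather: a cluster-based approach to browsing large document collections. In *SIGIR*, 1992.

[5] R. Kannan and S. Vempala. Spectral algorithms. *Foundations and Trends in Theoretical Computer Science*, 4(3–4), 2009.

[6] A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. In *FOCS*, 2010. arXiv:1004.1823.

[7] C. Levrard. Quantization/clustering: when and why does k-means work? arXiv:1801.03742, 2018.

[8] S. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.

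[9] M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Annals of Statistics*, 49(5), 2021. arXiv:1911.00538.

[10] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[11] M. Meilă. The uniqueness of a good optimum for K-means. In *ICML*, 2006.

[12] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *Journal of the ACM*, 59(6):28, 2012.

[13] C. Tang and C. Monteleoni. On Lloyd's algorithm: new theoretical insights for clustering in practice. In *AISTATS*, PMLR 51:1280–1289, 2016.

[14] L. Zhang and A. A. Amini. Label consistency in overfitted generalized k-means. In *NeurIPS*, 2021.
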